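# A Short Proof of Identifiability for Dirichlet Embeddings of Phylogenetic Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Node features that minimize the Dirichlet energy are a common input to graph neural networks in phylogenetics. Zhang (2023) proved that, for linearly independent tip features, the unordered set of interior features determines the tree topology. That proof passes through four auxiliary results and then shrinks the tree one pair of tips at a time. In this paper, we give a shorter proof that reads every edge directly from the features. In the coordinates given by the tips, two nodes are adjacent exactly when no feature exceeds their coordinatewise minimum in every coordinate. This rule follows from a single fact: each coordinate strictly decreases away from its own tip. The argument is self-contained and covers unrooted trees of any degrees and rooted bifurcating trees at once.

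## 1 Introduction

A phylogenetic tree describes the ancestry of a set of species, and only its tips carry labels. A graph neural network, on the other hand, needs a feature at every node. Building on harmonic label propagation (Zhu & Ghahramani, 2002), Zhang (2023) supplied the missing features by fixing those of the tips and minimizing the Dirichlet energy. The construction has since been used for variational inference (Mimori & Hamada, 2023) and for autoregressive models of tree topologies (Xie & Zhang, 2023; Xie et al., 2025).

Its theoretical support is the identifiability theorem (Zhang, 2023, Theorem 2): different topologies have different sets of interior features. The original proof, which is the only one we know of, has five stages. It establishes an extremum principle, uses a projection argument to place the features in a simplex, transfers this to general tip features, and identifies the neighbor of each tip as the maximizer of a coefficient. It then inducts on the number of tips, replacing two sibling tips by their common neighbor. Each replacement changes the tip features, so linear independence must be checked again and the remaining features must be expanded in a new basis.

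In this paper, we show that the original coordinates already reveal all the edges. We prove in a few lines that each coordinate is monotone along paths leaving its tip, and then decide adjacency by comparing three nodes. This removes the extremum principle, the projection and convex hull arguments, the induction on the number of tips and the changes of basis. The only recursion left is a one-line computation on a fixed tree. No earlier result is assumed.

## 2 Background

**Notation.** A tree topology $\tau=(V,E)$ is a finite tree whose nodes of degree one, the *tips*, are labeled $1,\dots,N$, with $N\ge2$. The remaining nodes form the set $V^o$ of *interior* nodes, and $\mathcal N(v)$ is the set of neighbors of $v$. Paths do not repeat nodes. We write $\tau_x=\tau_z$ if some graph isomorphism between the two trees preserves the tip labels. This includes rooted bifurcating topologies: the root is the only node of degree two, so every isomorphism preserves it.

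**Dirichlet embedding.** Fix linearly independent tip features $\boldsymbol x_1,\dots,\boldsymbol x_N\in\mathbb R^d$. The interior features $\boldsymbol x_v$, $v\in V^o$, are chosen to minimize

$$\sum_{(u,v)\in E}\|\boldsymbol x_u-\boldsymbol x_v\|^2 .$$

The gradient in each interior feature vanishes at a minimizer, that is,

$$\sum_{w\in\mathcal N(v)}(\boldsymbol x_v-\boldsymbol x_w)=\boldsymbol 0,\qquad\forall v\in V^o. \tag{1}$$

We use no other property of the minimizer.

**Tip coordinates.** Extend $\boldsymbol x_1,\dots,\boldsymbol x_N$ to a basis of $\mathbb R^d$, the same for all topologies. For a tip $i$, let $\boldsymbol y[i]$ be the coefficient of $\boldsymbol x_i$ in a vector $\boldsymbol y$. Then $\boldsymbol x_i[i]=1$, while $\boldsymbol x_j[i]=0$ for every other tip $j$, and equation (1) holds in each coordinate. For one-hot tip features these are the usual coordinates.

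## 3 Proposed Method

In this section, we recover a topology from its features in two steps. We first describe how one coordinate varies over the tree, and then turn this description into a test for edges.

### 3.1 Monotonicity of the Coordinates

Hang the tree from tip $i$. Since the $i$-th coordinate vanishes at all other tips, equation (1) forces its value at each node to be a fraction of its value at the parent. This gives the first lemma.

**Lemma 1 (Monotonicity).** *For every tip $i$, the value $\boldsymbol x_v[i]$ strictly decreases as $v$ moves along any path that starts at $i$.*

The proof is in Appendix A.

### 3.2 Reading the Topology from the Features

A node lying between $u$ and $v$ is reached from every tip before at least one of them. By Lemma 1, it exceeds their minimum in every coordinate. When $u$ and $v$ are adjacent, no node does so.

**Lemma 2 (Edge Test).** *Let $u$ and $v$ be distinct nodes. Then $\boldsymbol x_u\ne\boldsymbol x_v$. Moreover, $u$ and $v$ are adjacent if and only if no node $w$ satisfies*

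$$\boldsymbol x_w[i]>\min\{\boldsymbol x_u[i],\boldsymbol x_v[i]\}\qquad\text{for all tips } i. \tag{2}$$

The test refers only to the set of features, so that set determines the tree.

**Theorem 1 (Identifiability; Zhang, 2023).** *Give two tree topologies $\tau_x$ and $\tau_z$ the same linearly independent tip features, and let $\boldsymbol X^o$ and $\boldsymbol Z^o$ be the sets of interior features in their Dirichlet embeddings. Then $\boldsymbol X^o=\boldsymbol Z^o$ implies $\tau_x=\tau_z$.*

Lemma 2 and Theorem 1 are proved in Appendix A. The sets are unordered, and no correspondence between the interior nodes of the two trees is assumed.

## 4 An Example

Consider five one-hot tips and an interior path $a,b,c$. Attach tips $1,2$ to $a$, tip $3$ to $b$, and tips $4,5$ to $c$. Equation (1) gives

$$21\boldsymbol x_a=(8,8,3,1,1),\qquad 21\boldsymbol x_b=(3,3,9,3,3),\qquad 21\boldsymbol x_c=(1,1,3,8,8).$$

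Along the path $1,a,b,c,5$, the first coordinate multiplied by $21$ takes the values $21,8,3,1,0$, in agreement with Lemma 1. The table applies Lemma 2 to four pairs.

| Pair | $21\times$ coordinatewise minimum | Node satisfying (2) | Edge |
|---|---|---|---|
| $1,a$ | $(8,0,0,0,0)$ | none | yes |
| $1,b$ | $(3,0,0,0,0)$ | $a$ | no |
| $a,b$ | $(3,3,3,1,1)$ | none | yes |
| $a,c$ | $(1,1,3,1,1)$ | $b$ | no |

## 5 Conclusion

We derived the identifiability of Dirichlet embeddings from the monotonicity of their coordinates. The proof replaces recursive reconstruction by one explicit test, valid for every pair of nodes. It also shows that the numerical values of the features are more than is needed, since the test uses only the order in which each coordinate ranks the nodes.

## A Proofs for the Lemmas and the Theorem

**Proof for Lemma 1 (Monotonicity).** Root the tree at the tip $i$ and put $h(v)=\boldsymbol x_v[i]$. We show, working from children to parents, that every node $v\neq i$ with parent $p$ satisfies

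$$h(v)=c_v\,h(p),\qquad\text{where } c_v=0 \text{ if } v \text{ is a tip, and } 0<c_v<1 \text{ otherwise.}$$

If $v$ is a tip, then $h(v)=0$. Otherwise $v$ has at least one child. Summing over its children $w$, equation (1) gives

$$h(p)-h(v)=\sum_w\big(h(v)-h(w)\big)=s\,h(v),\qquad s=\sum_w(1-c_w)>0,$$

so $c_v=1/(1+s)$ works.

Along a path from $i$, therefore, $h$ starts at $1$ and is multiplied at each step by a number in $(0,1)$, except that it drops to $0$ if the last step enters a tip. ∎

**Proof for Lemma 2 (Edge Test).** Continue the path from $u$ to $v$ until it ends at a tip $i$, possibly $v$ itself. Lemma 1 gives $\boldsymbol x_u[i]<\boldsymbol x_v[i]$, so $\boldsymbol x_u\ne\boldsymbol x_v$.

Suppose that $u$ and $v$ are adjacent, and let $w$ be any node. By symmetry, assume that $w$ is on the same side of this edge as $u$, allowing $w=u$. With $i$ chosen as above, the path from $i$ to $w$ visits $v$ and then $u$. Lemma 1 gives $\boldsymbol x_w[i]\le\boldsymbol x_u[i]<\boldsymbol x_v[i]$, so (2) fails.

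Suppose that $u$ and $v$ are not adjacent, and take $w$ strictly between them. Deleting $w$ separates $u$ from $v$. Hence, for every tip $i$, the path from $i$ to $u$ or the path from $i$ to $v$ passes through $w$. Lemma 1 gives (2). ∎

**Proof for Theorem 1 (Identifiability).** The two trees have the same set of features,

$$P=\boldsymbol X^o\cup\{\boldsymbol x_1,\dots,\boldsymbol x_N\}=\boldsymbol Z^o\cup\{\boldsymbol x_1,\dots,\boldsymbol x_N\}.$$

By Lemma 2, we may identify the nodes of each tree with their features. Both trees then have node set $P$, with tip $i$ at $\boldsymbol x_i$, and their edges are given by the same test (2). Thus $\tau_x=\tau_z$. ∎

**Remark.** The same proof gives two extensions. First, the terms of the energy may carry positive weights $\omega_{uv}$, which can differ between the two trees. In Lemma 1 one then takes $s=\sum_w(\omega_{vw}/\omega_{vp})(1-c_w)$. Second, affine independence of the tip features suffices, because appending a coordinate $1$ to every feature preserves (1) and makes the tip features linearly independent.

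## B Related Works

The embedding and Theorem 1 are due to Zhang (2023). The recursion for $c_v$ is the elimination step of that paper's two-pass algorithm, itself modeled on Thomas (1949). There it is rooted at an interior node and serves to compute the features. Rooting it at tip $i$ and keeping only coordinate $i$ removes its additive term, which makes monotonicity visible. Zhang's Lemma 3, which locates the neighbor of a tip, follows at once from Lemma 1 above.

Lemma 1 is also familiar in probabilistic form. The value $\boldsymbol x_v[i]$ is the probability that simple random walk from $v$ reaches $i$ before any other tip, and the factorization of hitting probabilities along the paths of a tree is classical (Cartier, 1972).

In the language of social choice, Lemma 1 says that each coordinate is a preference *single-peaked on the tree*. This notion is due to Demange (1982), as is the observation that a node between two others is never ranked last of the three, which is one direction of our edge test. Trick (1989) finds a tree compatible with given preferences by removing leaves, and Peters et al. (2020) describe all compatible trees. In general there can be many. Here every tip is the peak of some coordinate, which gives the other direction of the test and hence uniqueness. Finally, joining two points when a region they define contains no other point is the principle behind proximity graphs (Toussaint, 1980). The contribution of this paper is the edge test for Dirichlet embeddings and the resulting proof of Theorem 1.
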